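\documentclass[a4paper,12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\lV}{\underline{V}}
\newcommand{\uV}{\overline{V}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\last}{\mathrm{last}}

\title{Position in Heads-Up Poker: How Bet Size Limits Decide Whether Acting Last Can Hurt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how betting limits affect the value of acting last in two-player poker. The players start with equal stakes, bet sizes are real numbers, and each strategy has some bound on the number and pot-relative size of its own raises. The deal is arbitrary: it may have several rounds, shared cards and correlated hands. We prove that acting last is never worse than acting first in fixed-limit poker. The same holds in pot-limit and no-limit poker with uncapped raising, provided that stacks are infinite or there is no minimum raise. With both finite stacks and a minimum raise, it is false. In no-limit poker we construct artificial symmetric three-round deals in which the first player secures all but an arbitrarily small part of the pot. These results belong to a classification, complete except for one combination of rules, of the games in which bets lie between $L$ and $U$ times the pot. We also solve in closed form the version of Limit Continuous Poker in which either player may bet and neither may raise.
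\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Few pieces of poker advice are as widely accepted as the claim that it is better to act last. The usual explanation is that the player ``in position'' sees the opponent's action before choosing \cite{sklansky}. This is not a proof, because the first player has an opportunity of her own: she can choose the size of the opening bet. A small \emph{blocking bet} may prevent the opponent from making the larger bet he would have preferred \cite{sklanskymiller}. Which effect is stronger depends on the sizes that the rules allow.

In this paper we ask which betting rules make acting last at least as good as acting first for \emph{every} deal. Following Limit Continuous Poker \cite{spears}, we restrict bets to between $L$ and $U$ times the pot. We then add raises, multiple rounds, a stack limit and an arbitrary deck. With uncapped raising, the answer separates the two classical regimes from those between them. The advice is correct when there is one bet size, and when raises can be arbitrarily small. When there is both a choice of sizes and a minimum raise, it is correct for infinite stacks and can fail for finite ones.

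\subsection{Related Work and Background}

\subsubsection{Continuous Poker with Limited Bets}

In von Neumann's model \cite{vnm}, the players receive independent uniform hands, the first may bet a fixed amount, and the second calls or folds. Newman \cite{newman} allowed any bet size. Spears \cite{spears} introduced Limit Continuous Poker (LCP), where the size lies in $[L,U]$. With an ante of $1$, the value he found is
\begin{equation}\label{eq:spears}
\frac{1-r^3-t^3}{7-r^3-t^3},\qquad r=\frac{L}{1+L},\quad t=\frac{1}{1+U}.
\end{equation}
His motivation was to understand betting limits in real poker, and he lists multiple rounds with new information as a direction for further work. Only one player can bet in these three models, so they do not compare the two seats.

\subsubsection{Position in Solved Games}

The rigorous evidence about position known to us comes from solving individual games. The first player in Kuhn poker loses $1/18$ of an ante \cite{kuhn}. Ferguson, Ferguson and Gawargy \cite{ffg} and Chen and Ankenman \cite{chen} solved a number of uniform-hand games in which both players can bet, including games with raises. Bowling, Burch, Johanson and Tammelin \cite{bowling} established the dealer's advantage in heads-up limit hold'em by a large computation. That game begins with unequal blinds, which we do not treat. We know of no published theorem comparing the seats for arbitrary deals.

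\subsubsection{Copying Arguments}

Our positive results copy a strategy from one seat to the other. This is a form of strategy stealing, which goes back to Nash's argument for Hex (see \cite{bodwin}). With a single bet size the copying is elementary, and that case may be known informally. The difficulty arises when the two players want to open for different amounts. One of our solutions replaces an illegal size by a lottery over legal ones, an idea also used in action translation \cite{ganzfried}. Here the two players use different lotteries, chosen so that the payoffs agree exactly.

\subsection{Our Contributions}

The results below concern equal starting stakes and the bounded strategies defined in Section~\ref{sec:game}. The \emph{cap} is the number of bets and raises allowed in a round.

\begin{itemize}
\item \textbf{A Position Theorem:} We convert any strategy for acting first into a strategy for acting last which guarantees at least as much. The conversion does not depend on the distribution of the cards. It works for fixed-limit betting. It also works for even or infinite caps when stacks are infinite or there is no minimum raise (Theorem~\ref{thm:mirror}).

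\item \textbf{Failure Under Table Rules:} Finite stacks and the usual minimum raise can make acting first strictly better, in both pot-limit and no-limit poker. In no-limit poker, with a constructed three-round deal and a large stack, the first player can secure almost the whole pot (Theorem~\ref{thm:reverse}).

\item \textbf{A Classification:} For infinite stacks and $L<U$, acting last is never worse exactly when the cap is even or infinite. We also determine which rules have this property at every stack size, apart from a cap of two combined with the full-raise rule (Corollary~\ref{cor:class}).

\item \textbf{Two-Sided LCP:} For $0<L\le U<\infty$, we solve LCP when either player may bet and neither may raise. The first player is the favorite exactly when $(1+r)^3+t^3<2$ (Theorem~\ref{thm:lcp}).
\end{itemize}

\subsection{Outline}

Sections~\ref{sec:prelim} and~\ref{sec:game} define the games. Section~\ref{sec:mirror} constructs the copying strategies, and Section~\ref{sec:reverse} constructs deals that favor the first player. Section~\ref{sec:class} combines the two. Section~\ref{sec:lcp} treats two-sided LCP, and Section~\ref{sec:conclusion} discusses consequences and open cases. The appendices contain the complete proofs.

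\section{Preliminaries and Conventions}\label{sec:prelim}

\subsection{Game-Theoretic Concepts}

The players are Alice and Bob, and all games are zero-sum. A strategy chooses a legal action as a measurable function of the player's cards so far, the betting history, and an independent private random seed. We write $\pi_G(a,b)$ for Alice's expected payoff in a game $G$. The lower and upper values are
\[
\lV(G)=\sup_a\inf_b\pi_G(a,b),\qquad \uV(G)=\inf_b\sup_a\pi_G(a,b).
\]
Always $\lV\le\uV$, with equality in finite games. We never need to assume equality. A strategy \emph{guarantees} $v$ if its owner's expected payoff is at least $v$ against every opposing strategy.

\subsection{Conventions}

\begin{description}[style=nextline, leftmargin=1em, font=\bfseries]
\item[Stakes:] A player's stake is the total that player has put in. Both start with an ante of $1$, twice the ante used in \cite{spears}. To bet or raise \emph{to} $q$ is to make one's stake $q$.

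\item[Bet Sizes:] Matching an opposing stake $q$ makes the pot $2q$. Adding $s$ times this pot gives the stake $(1+2s)q$. We therefore write $\ell=1+2L$ and $u=1+2U$.

\item[Passive Play:] To \emph{give up} is to check when possible and otherwise fold. This loses at most one's current stake. To \emph{call down} is to check when possible and otherwise call.

\item[Ranges:] A player's range at a history is the distribution of her hand, weighted by the probability that she takes her own actions in that history. Ranges are not normalized, and the total weight is called the \emph{mass}. Payoffs against a range are weighted in the same way.
\end{description}

\section{Heads-Up Poker with Limited Bet Sizes}\label{sec:game}

We specify the cards and the betting separately.

\begin{definition}[Deal]
An $n$-round \emph{deal} is a joint distribution of
\[
(X_1,\dots,X_n,\;Y_1,\dots,Y_n,\;\sigma),\qquad \sigma\in[-1,1].
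\]
Before round $j$, Alice sees $X_j$ and Bob sees $Y_j$. A showdown at common stake $q$ pays Alice $\sigma q$. The deal is \emph{finite} if it has finite support. It is \emph{symmetric} if its distribution is unchanged by exchanging the $X_j$ with the $Y_j$ and negating $\sigma$.
\end{definition}

A public card is part of both $X_j$ and $Y_j$. A fractional $\sigma$ can represent the expected result of cards dealt after the betting. We assume no independence and no ordering of hands.

\begin{definition}[Betting rules]
The rules consist of limits $0\le L\le U\le\infty$ with $L<\infty$ and $U>0$, a cap $k\in\{1,2,\dots,\infty\}$, a stack $S\in(1,\infty]$, and a choice of whether the \emph{full-raise rule} applies. Each round proceeds as follows.
\begin{itemize}
\item The first player checks or bets. After a check, the other player bets or ends the round by checking.
\item A player facing a bet or raise may fold, call or raise. Folding loses that player's stake and ends the game. Calling equalizes the stakes and ends the round.
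\item There are at most $k$ bets and raises in the round, counting the opening bet.
\item A player with stake $p$, whose opponent has stake $q\ge p$, may bet or raise to a real number $q'$ with $q<q'\le\min(uq,S)$. Unless $q'=S$ (going \emph{all in}), we also require $q'\ge \ell q$ and, under the full-raise rule, $q'-q\ge q-p$.
\end{itemize}
If nobody folds, there is a showdown after round $n$. The rules have a \emph{minimum raise} if $L>0$ or the full-raise rule applies. We also consider \emph{fixed-limit rules}, in which the only size in round $j$ is $q'=\min(q+B_j,S)$ for a constant $B_j>0$.
\end{definition}

Pot-limit poker has $U=1$ and no-limit poker has $U=\infty$. Both are normally played with a finite stack, the full-raise rule and no cap.

Unrestricted raising can lead to endless play or undefined expectations. We therefore allow only \emph{bounded} strategies. A strategy is bounded if there is a constant $M$, depending on the strategy, such that it makes at most $M$ bets and raises, each with $q'/q\le M$. Calls are unrestricted. All strategies are bounded if $k$ is finite and at least one of $U$ and $S$ is finite.

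The superscripts ``first'' and ``last'' refer to the games in which Alice acts first in every round and last in every round. Only the order of action differs between them: each player keeps the same cards.

\begin{definition}
The rules \emph{respect position} if $\lV^{\first}\le\lV^{\last}$ and $\uV^{\first}\le\uV^{\last}$ for every deal, with any number of rounds. A deal \emph{reverses position} if $\lV^{\first}>\uV^{\last}$.
\end{definition}

\begin{remark}[Symmetric deals]
If the rules respect position and the deal is symmetric, then $\lV^{\first}\le\lV^{\last}=-\uV^{\first}\le-\lV^{\first}$. The first player therefore cannot guarantee a profit. Conversely, given a deal that reverses position, let a fair public coin decide before round one whether the players exchange roles in the deal. The resulting deal is symmetric, and the first player's lower value is at least $\frac12(\lV^{\first}-\uV^{\last})>0$.
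\end{remark}

\section{Constructing Mirror Strategies}\label{sec:mirror}

We change the order of play one round at a time. Let $G$ and $G'$ be identical games, except that round $j$ is opened by Alice in $G$ and by Bob in $G'$. From a strategy $a$ for Alice in $G$, we build a strategy $a^*$ for her in $G'$, called its \emph{mirror}. Exchanging names gives a mirror $b^*$ in $G$ for each strategy $b$ of Bob in $G'$.

\subsection{The Basic Construction}

Before round $j$, the mirror plays as $a$ does. Let $p$ be the common stake when round $j$ starts. Alice computes the stake $x$ to which $a$ would open, and observes the stake $y$ to which Bob actually opens. A check counts as opening to $p$.

She then consults $a$ about an imagined play of $G$. To \emph{continue from $h$ at scale $\lambda$} means the following. She imagines that round $j$ of $G$ began with the actions $h$. She appends each subsequent real action to this history, with stakes divided by $\lambda$. On her turns she does what $a$ prescribes at the imagined history, with stakes multiplied by $\lambda$. The scale is $1$ unless stated otherwise.

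Four cases are immediate:
\begin{itemize}
\item If $x=y=p$, she checks and continues from ``check, check''.
\item If $x=y>p$, she calls and continues from ``bet $x$, call''.
\item If $x>y=p$, she bets to $x$ and continues from ``bet $x$''.
\item If $y>x=p$, she continues from ``check, bet $y$''.
\end{itemize}
The remaining case, where $x,y>p$ and $x\ne y$, is a \emph{conflict}.

\subsection{Three Ways to Resolve a Conflict}

\textbf{Direct raise.} If $x>y$, Alice raises to $x$ and continues from ``bet $x$''. If $x<y$, she continues from ``bet $x$, raise $y$''. A minimum raise can make this illegal when $x$ and $y$ are close.

\medskip\noindent
\textbf{Lottery.} Let $x_-=\min(x,y)$ and $x_+=\max(x,y)$, and put
\[
z=\frac{xy}{p},\qquad \theta=\frac{x_+-x_-}{z-x_-},\qquad \theta'=\theta\,\frac{z}{x_+}.
\]
We have $z>x_+$ and $\theta z+(1-\theta)x_-=x_+$. Hence $\theta,\theta'\in(0,1)$ and
\begin{equation}\label{eq:tilt}
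1-\theta'=(1-\theta)\frac{x_-}{x_+}.
\end{equation}
\begin{itemize}
\item If $x>y$, then with probability $\theta$ Alice raises to $z$ and continues from ``bet $x$'' at scale $z/x$.
\item If $x<y$, then with probability $\theta'$ she continues from ``bet $x$, raise $z$'' at scale $y/z$.
\item In either case, with the remaining probability she calls and continues from ``bet $x$, call'' at scale $y/x$.
\end{itemize}
The raise to $z$ is the same fraction of the pot as the larger opening bet. The change from $\theta$ to $\theta'$ compensates for the difference in scale.

\medskip\noindent
\textbf{Raise or fold.} This method is for $k=2$. If either opening is all in, Alice uses the direct raise. Otherwise let $z=\min(xy/p,S)$. Call Alice \emph{firm} if $a$ would call after ``bet $x$, raise $z$''. If firm, she raises to $z$ and, if called, continues from ``bet $x$, raise $z$, call''. If not firm, she raises to $z$ with probability $(x-p)/(z-p)$ and gives up if called. With the remaining probability she folds.

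\subsection{The Position Theorem}

\begin{theorem}[Position]\label{thm:mirror}
Suppose that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item the rules are fixed-limit, or $L=U$;
\item $k$ is even or infinite, and there is no minimum raise;
\item $k$ is even or infinite, and $S=\infty$;
\item $k=2$, and the full-raise rule does not apply.
\end{enumerate}
There are no conflicts in case (a). Resolve them by the direct raise in (b), the lottery in (c), and raise or fold in (d). Then mirrors of bounded strategies are legal and bounded, and for every deal and all bounded $a$ and $b$,
\begin{equation}\label{eq:mirror}
\pi_G(a,b^*)\le\pi_{G'}(a^*,b).
\end{equation}
Consequently $a^*$ guarantees in $G'$ whatever $a$ guarantees in $G$. Moreover, $\lV(G)\le\lV(G')$ and $\uV(G)\le\uV(G')$, and the rules respect position.
\end{theorem}

The proof is in Appendix~\ref{app:mirror}. It establishes \eqref{eq:mirror} for each realization of the cards separately, which is why their distribution plays no role.

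\begin{corollary}
Start heads-up limit hold'em on the flop, with equal stakes and any joint distribution of hole cards. Each player's value when acting last is at least that player's value when acting first. If the distribution is symmetric, the last player's value is nonnegative.
\end{corollary}

\begin{proof}
The game is finite, so it has a value. Apply Theorem~\ref{thm:mirror}(a) and the remark on symmetric deals.
\end{proof}

\section{Deals That Reverse Position}\label{sec:reverse}

Theorem~\ref{thm:mirror} leaves out odd caps, and for $k\ge3$ it leaves out finite stacks combined with a minimum raise. Both omissions are necessary when there is a choice of sizes.

\begin{theorem}[Reversal]\label{thm:reverse}
Let $L<U$.
\begin{enumerate}[label=(\alph*)]
\item If $k$ is odd and $S=\infty$, some finite one-round deal reverses position.
\item If $3\le k\le\infty$, there is a minimum raise, and $U<\infty$, then for some finite $S$ a finite one-round deal reverses position.
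\item Suppose that $3\le k\le\infty$, there is a minimum raise, and $U=\infty$. For every $\varepsilon\in(0,1)$ and every sufficiently large finite $S$, there is a finite symmetric three-round deal in which the first player can guarantee $1-\varepsilon$.
\end{enumerate}
\end{theorem}

Part (c) is as strong as possible, since the last player loses at most the ante of $1$ by giving up. We describe the constructions here and verify them in Appendix~\ref{app:reverse}.

\subsection{A Pot-Limit Example with Open Cards}

The effect already appears without private information. Take $L=0$, $U=1$, $S=9$, the full-raise rule and no cap. Nothing is dealt before round one. Before round two, a public card announces $\sigma=1$ with probability $5/11$, and $\sigma=-5/6$ otherwise. Thus going all in during round one is a fair gamble.

Acting first, Alice bets to $2$. Bob can raise only to a stake in $[3,6]$, after which she can go all in and expect at least $0$. If he calls, she calls down on her good card and gives up on the other. She guarantees $-2/11$.

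Acting first, Bob bets to $5/2$ and calls any raise. Unless Alice folds and loses $1$, the stake becomes some $q\in[5/2,15/2]$. On his bad card he gives up. On his good card he bets the maximum and calls any raise, winning at least $\min\{q,\frac56\min(3q,9)\}=q$. He holds Alice to $-q/11\le-5/22$, which is less than $-2/11$.

\subsection{Having the Last Word}

\begin{definition}
In a one-round game, an opening bet \emph{secures the last word} if the opener has a rule for answering every subsequent raise with a legal re-raise, with two properties. Under this rule she is raised at most $J$ times, and she answers a raise to $q$ with a stake in $[\rho_0q,\rho_1q]$. Here $J<\infty$ and $1<\rho_0\le\rho_1<\infty$ are constants.
\end{definition}

\begin{lemma}\label{lem:last}
If two different openings $x<y$ secure the last word, then some finite one-round deal reverses position.
\end{lemma}

In this deal each player privately holds a slightly biased sign, and Alice wins when the signs differ. By choosing which signs re-raise, the opener cancels the effect of any raise on the expected showdown payoff. The opening bet therefore fixes the effective stake. Alice, a slight underdog, fixes it at $x$, while Bob fixes it at $y$. This gives parts (a) and (b).

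\subsection{Guard Cards}

With $U=\infty$ and a finite stack, the opponent can take the last word by going all in. We discourage this with a rare card whose advantage is small, except at enormous stakes.

\begin{definition}
Given a deal $D$ and $0<c\le1/2$, the \emph{guarded deal} $D^c$ has one extra round at the start. Each player independently and privately receives a guard card with probability $c$. Before the next round, it is revealed who holds one.
\begin{itemize}
\item If neither does, the remaining rounds are dealt according to $D$.
\item If both do, then $\sigma=0$.
\item If exactly one does, a public card immediately names the showdown winner. It names the holder of the guard with probability $\frac12+\frac c4$.
\end{itemize}
\end{definition}

In the next lemma we allow play to start from any common stake. The same player acts first in every round.

\begin{lemma}\label{lem:guard}
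Let $U=\infty$ and $k\ge3$. Let $o$ be a legal opening bet from stake $p$, and suppose that $0<v\le p$ and $4o/c^2\le S<\infty$. Put $T=2o/c$. Suppose that the first player has a bounded strategy for $D$, depending measurably on the starting stake, which guarantees
\begin{itemize}
\item $2v$ from stake $o$, and
\item an amount $\Gamma(q)$ with $(1-c)\Gamma(q)+cq\ge v$ from each stake $q\le T$ to which $o$ can be raised.
\end{itemize}
Then in $D^c$, starting from stake $p$, she can guarantee $(1-c)(v-co)$.
\end{lemma}

Part (c) uses this lemma twice. The first application exploits the minimum raise to create an advantage for the first player over a wide interval of starting stakes. The second uses that advantage to make folding optimal for every opposing hand without a guard.

\section{Classification of Betting Rules}\label{sec:class}

\begin{corollary}\label{cor:class}
\leavevmode
\begin{enumerate}[label=(\roman*)]
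\item For $S=\infty$, the rules respect position if and only if $L=U$ or $k$ is even or infinite.
\item Exclude the combination of $k=2$ with the full-raise rule. Then the rules respect position for every $S\in(1,\infty]$ if and only if $L=U$, or $k=2$, or $k$ is even or infinite and there is no minimum raise.
\end{enumerate}
\end{corollary}

\begin{proof}
The conditions are sufficient by Theorem~\ref{thm:mirror}. If $L<U$, odd caps are ruled out by Theorem~\ref{thm:reverse}(a). In (ii), the remaining rules have $k\ge4$ and a minimum raise, and parts (b) and (c) of that theorem rule them out.
\end{proof}

Table~\ref{tab:class} displays the uncapped case.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
 & Infinite stack & Every finite stack\\ \hline
One bet size & yes & yes\\
$L<U$, no minimum raise & yes & yes\\
$L<U$, minimum raise & yes & no
\end{tabular}
\caption{Is acting last at least as good as acting first for every deal, when $k=\infty$?}
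\label{tab:class}
\end{table}

\section{Game Value of Two-Sided Limit Continuous Poker}\label{sec:lcp}

The deals in Section~\ref{sec:reverse} were designed for the purpose. When $k=1$, reversal occurs with ordinary uniform hands. \emph{Two-sided LCP} is the one-round game with $k=1$ and $S=\infty$ in which the hands are independent and uniform on $[0,1]$, and the higher hand wins. It differs from LCP in that the second player may bet after a check.

\begin{theorem}\label{thm:lcp}
Let $0<L\le U<\infty$, define $r$ and $t$ as in \eqref{eq:spears}, and put
\[
\Delta=2-(1+r)^3-t^3.
\]
Two-sided LCP has a value, and for the first player it equals
\[
V=\begin{cases}
\dfrac{\Delta}{6+\Delta} & \text{if }\Delta\ge0,\\[3mm]
\dfrac{\Delta\,(1-r^3-t^3)}{18\,r(1+r)} & \text{if }\Delta<0.
\end{cases}
\]
In particular, $V$ has the sign of $\Delta$.
\end{theorem}

Appendix~\ref{app:lcp} gives optimal strategies and verifies them. In that equilibrium the first player never checks when $\Delta\ge0$. When $\Delta<0$, she slowplays her strongest hands with probability $-\Delta/(3r(1+r))$.

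\begin{remark}[Comparison with known games]
For $L=U$, write $B=2L$. The value is then $-B^2/((1+B)(2+B)^2)$; this single-size game is treated in \cite{ffg}. As $L\to0$, the value tends to that of one-sided LCP in \eqref{eq:spears}, because a tiny bet takes away the second player's right to bet. For $L=1/4$ and $U=1$, the first player wins $49/2049$ of an ante. By Theorem~\ref{thm:mirror}(c), allowing a single raise removes her guaranteed profit.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

\subsection{Summary of Key Results}

With equal starting stakes and bounded strategies, acting last is never worse than acting first in fixed-limit poker. With uncapped variable bets, the same is true if stacks are infinite or raises can be arbitrarily small. Finite stacks together with a minimum raise can reverse the comparison, and in no-limit poker the reversal can be worth almost the whole pot.

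\subsection{Strategic Insights and Connections to Real Poker}

\textbf{Information and Raising:} Seeing the opponent's action does not by itself make the last seat better. In two-sided LCP the last player has this information and can still be the underdog. The mirror strategies also rely on the ability to correct an opening bet that is too small.

\textbf{Simplified Betting Trees:} A model of an uncapped game often imposes a cap to keep the tree small. With variable sizes, an odd cap can create a first-player advantage that the uncapped game does not have.

\subsection{Limitations}

\begin{itemize}
\item \textbf{Weak Inequality:} Theorem~\ref{thm:mirror} does not say how much position is worth, or that it is worth a strictly positive amount.
\item \textbf{Model:} We do not treat blinds, rake, or cards that depend on the players' actions. The lottery needs real-valued sizes and limits that scale with the pot.
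\item \textbf{Constructed Deals:} The deal in Theorem~\ref{thm:reverse}(c) depends on the stack, which is very large. We do not claim a reversal for any hold'em ranges.
\end{itemize}

\subsection{Future Directions}

\textbf{The Remaining Rule:} For $L<U$, the case $k=2$ with the full-raise rule and finite stacks is not classified here.

\textbf{The No-Limit River:} Our pot-limit counterexample in Theorem~\ref{thm:reverse}(b) has one round, but our no-limit counterexample has several. We do not know whether one round can reverse position in uncapped no-limit poker with $L=0$, the full-raise rule and a finite stack.

\textbf{Ranked Hands:} It would also be useful to classify the rules for independent hands whose order never changes. Theorem~\ref{thm:lcp} shows that some condition is still needed.

\appendix

\section{Mirror Strategies: Complete Proof}\label{app:mirror}

\begin{proof}[Proof of Theorem~\ref{thm:mirror}]
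Fix all cards, $\sigma$, and the seeds of $a$ and $b$. The only remaining randomness is that added by the mirrors. We compare the play of $(a,b^*)$ in $G$ with the play of $(a^*,b)$ in $G'$.

The plays agree before round $j$. If they end earlier, the payoffs are equal. Otherwise let $p$ be the common stake, $x$ the opening of $a$, and $y$ the opening of $b$. Each mirror knows both numbers, since it computes one and observes the other. Inequality \eqref{eq:mirror} says that the two mirrors together win at least zero. This is unchanged by exchanging the players' names, so we may assume $x\le y$.

\medskip\noindent\textbf{Linked plays.}
Call the plays \emph{linked at scale $\lambda$} if:
\begin{itemize}
\item the history imagined by $a^*$ is the real history of $G$, and the history imagined by $b^*$ is the real history of $G'$;
\item $a^*$ uses scale $\lambda$ and $b^*$ uses scale $1/\lambda$;
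\item the same player is to move in both, or the same round has just ended in both.
\end{itemize}
When Alice moves in linked plays, $a$ and $a^*$ consult the same cards, seed and history. They take the same action, with the new stake in $G'$ equal to $\lambda$ times that in $G$. The same holds when Bob moves. The order of play in later rounds is the same in the two games, so the plays remain linked to the end, provided that the copied actions are legal. Since $a$ and $b$ are arbitrary, checking this also shows that the imagined histories are always legal.

\medskip\noindent\textbf{No conflict.}
If $x=y$, round $j$ ends at stake $x$ in both games. If $x=p<y$, then in both games Alice has stake $p$ and faces a single bet to $y$. The plays are linked at scale $1$, with the same legal actions and the same payoff. In case (a) there is at most one legal opening size, so this covers all possibilities.

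\medskip\noindent\textbf{The cap.}
From now on $p<x<y$. In cases (b) and (c), we link a play of $G$ containing a bet and a raise to a play of $G'$ containing only a bet. Alice's further raises have numbers $3,5,\dots$ in $G$, and their copies have numbers $2,4,\dots$ in $G'$. These respect the cap. Bob's further raises have numbers $3,5,\dots$ in $G'$, and their copies have numbers $4,6,\dots$ in $G$. These respect the cap because $k$ is even or infinite.

\medskip\noindent\textbf{Case (b).}
The raise from $x$ to $y$ is legal, since $x<y\le\min(up,S)\le\min(ux,S)$ and there is no minimum raise. After it the plays are linked at scale $1$. Legal sizes depend only on the opponent's stake, which is the same in both games at each later decision. If Alice folds at once, she gets $-x$ in $G$ and $-p>-x$ in $G'$. Otherwise the payoffs are equal.

\medskip\noindent\textbf{Case (c).}
The raise from $x$ to $z=xy/p$ is legal, because $z/x=y/p\in[\ell,u]$ and
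\[
z-x=\frac{x}{p}(y-p)\ge x-p.
\]
Compare the branch of $G$ in which $b^*$ makes this raise with the branch of $G'$ in which $a^*$ imagines it. Their probabilities are $\theta$ and $\theta'$. The stakes of Alice and Bob are $(x,z)$ in $G$ and
\[
(p,y)=\frac yz\,(x,z)
\]
in $G'$. These branches are linked at scale $y/z$. Since $S=\infty$, all size conditions are invariant under scaling, including the full-raise rule. If Alice's payoff on this branch of $G'$ is $R$, her payoff on this branch of $G$ is therefore $(z/y)R$.

On the other branches both mirrors call. The round ends at stake $x$ in $G$ and at stake $y$ in $G'$, and the plays are linked at scale $y/x$. If the payoff in $G'$ is $C$, the payoff in $G$ is $(x/y)C$. By \eqref{eq:tilt},
\[
\theta\,\frac zy\,R+(1-\theta)\,\frac xy\,C=\theta'R+(1-\theta')C.
\]
The expected payoffs are equal.

\medskip\noindent\textbf{Case (d).}
If $y=S$, the direct raise is all in and legal. No further raise is possible, and the comparison in case (b) applies. Otherwise $x/p$ and $y/p$ lie in $[\ell,u]$, so $z=\min(xy/p,S)$ is a legal raise over either opening. Put
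\[
\phi_x=\frac{x-p}{z-p},\qquad \phi_y=\frac{y-p}{z-p}.
\]
There are four possibilities.
\begin{itemize}
\item Both players are firm. Both rounds end at stake $z$, and the plays are linked at scale $1$.
\item Only Bob is firm. Alice gets $-x$ in $G$, and at least $-\phi_xz-(1-\phi_x)p=-x$ in $G'$.
\item Only Alice is firm. She gets $y$ in $G'$, and at most $\phi_yz+(1-\phi_y)p=y$ in $G$.
\item Neither is firm. Alice gets $\phi_xy-(1-\phi_x)p$ in $G'$ and $-\phi_yx+(1-\phi_y)p$ in $G$. The difference is
\[
\phi_x(y+p)+\phi_y(x+p)-2p=\frac{2(xy-pz)}{z-p}\ge0.
\]
\end{itemize}

\noindent\textbf{Conclusion.}
A mirror makes at most one more bet or raise than the original strategy makes in the imagined play. Copied raises keep their ratios, and the additional action has ratio at most that of the original strategy's own opening. Mirrors of bounded strategies are therefore bounded, and we may average over cards and seeds to obtain \eqref{eq:mirror}.

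The mirror $a^*$ depends only on $a$, and $b^*$ only on $b$. Hence
\[
\inf_{b'}\pi_G(a,b')\le\inf_b\pi_{G'}(a^*,b),\qquad
\sup_a\pi_G(a,b^*)\le\sup_{a'}\pi_{G'}(a',b).
\]
These give the comparisons of lower and upper values. Applying them to each round in turn shows that the rules respect position.
\end{proof}

\section{Reversal of Position: Complete Proofs}\label{app:reverse}

\subsection{The Last Word}

\begin{proof}[Proof of Lemma~\ref{lem:last}]
Choose $J,\rho_0,\rho_1$ valid for both openings. Put
\[
\Lambda=\max(y,\rho_1),\qquad C=\max\Bigl(1,\frac1{\rho_0-1}\Bigr),\qquad \delta=\frac1{4\Lambda(2C)^J}.
\]
Alice and Bob privately receive independent signs $\xi,\eta\in\{-1,1\}$, each with mean $\delta$, and $\sigma=-\xi\eta$.

We give a strategy for the opener, whichever player that is. Describe her range by its mass $w$ and signed mass $m$, so that the two signs have masses $(w\pm m)/2$. She makes the same opening with both signs, so $(w_0,m_0)=(1,\delta)$.

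Suppose she has stake $p$ and range $(w_i,m_i)$, and is raised to $q$. Let $q'$ be the re-raise given by her rule. She re-raises with the range
\[
w_{i+1}=\frac{w_i}2,\qquad m_{i+1}=-m_i\,\frac{q-p}{q'-q},
\]
and calls with the rest. Since $|m_{i+1}|\le C|m_i|$, we have
\begin{equation}\label{eq:small}
|m_i|\le\frac{w_i}{4\Lambda}\qquad(0\le i\le J).
\end{equation}
In particular $|m_{i+1}|\le w_i/2$ and $|m_i-m_{i+1}|\le w_i/2$. Both parts are therefore valid ranges, and the split can be carried out by randomizing.

The opponent's showdown payoff is the stake times the opener's sign times a number $e=\pm1$ which he knows. Here $e=\eta$ if the opponent is Bob, and $e=-\xi$ if it is Alice. We claim that his best payoff against the range $(w_i,m_i)$ at stake $p$ is $epm_i$. We use backward induction on $i$, noting that he cannot raise when $i=J$.
\begin{itemize}
\item Calling gives exactly $epm_i$.
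\item His own stake is at least $p/\Lambda$, so folding gives at most $-w_ip/\Lambda\le-p|m_i|$, by \eqref{eq:small}.
\item By induction, raising to $q$ gives at most
\[
eq(m_i-m_{i+1})+eq'm_{i+1}=epm_i.
\]
\end{itemize}
This proves the claim. By opening to $x$, Alice holds Bob to $\mathbb E[\eta]\,x\delta=x\delta^2$. By opening to $y$, Bob holds Alice to $-y\delta^2$. Thus
\[
\lV^{\first}\ge-x\delta^2>-y\delta^2\ge\uV^{\last}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}(a)]
Let $\rho=u$ if $u<\infty$, and $\rho=\max(\ell,2)$ otherwise. If the opener has stake $p$ and is raised to $q$, then $\rho q$ is a legal size. For the full-raise rule this is clear when $\rho\ge2$. When $u<\infty$, it follows from $q-p\le(1-1/u)q\le(u-1)q$.

The opponent's raises have even numbers and $k$ is odd, so the cap always allows a reply. Every opening thus secures the last word, with $J=(k-1)/2$. Since $L<U$, there are two different openings, and Lemma~\ref{lem:last} applies.
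\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}(b)]
Choose $x\in(\ell,u)$. Let $m=\max(\ell x,2x-1)$ under the full-raise rule, and $m=\ell x$ otherwise. There is a minimum raise, so $m>x$. Choose $y\in(x,\min(m,u))$ and set $S=um$.

Both $x$ and $y$ are legal openings. A raise over either goes to some $q\le uy<S$. It is not all in, so $q\ge m$. Hence
\[
1<\frac my\le\frac Sq\le u.
\]
The opener can therefore go all in, which is the third bet and ends the raising. Both openings secure the last word with $J=1$, and Lemma~\ref{lem:last} applies.
\end{proof}

\subsection{The Guard}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
The first player always opens to $o$. Suppose she is raised to $q$. With a guard she goes all in, or calls if $q=S$. Without a guard she calls if $q\le T$ and folds otherwise.

In later rounds she uses the assumed strategy for $D$ if nobody has a guard. If a winner is named, she calls down as the winner and gives up as the loser. If both players have guards, she calls down.

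Thus, if the first round ends at stake $q$ with exactly one guard, she secures $cq/2$ when it is hers and $-cq/2$ when it is not. An all-in showdown is worth $cS/2\ge T$ to a sole guard. Note also that $o<T<S$.

Suppose that the second player has no guard. We bound each of his options.
\begin{itemize}
\item Folding gives $-p\le-v$.
\item Calling gives at most $-2v$ against no guard and at most $0$ against a guard. The total is at most $-2v(1-c)\le-v$.
\item Suppose he raises to $q\le T$. Against a guard he must fold and lose $q$, or call and lose at least $T\ge q$. The total is at most $-(1-c)\Gamma(q)-cq\le-v$.
\item Raising to $q>T$ wins $o$ against no guard and loses at least $T$ against a guard. The total is at most $o-cT=-o\le-v$.
\end{itemize}

Now suppose that he has a guard. Against a guard he gets at most $0$. Against no guard he either folds, wins $o$ by making her fold, or reaches a stake $q\le T$ and gets at most $cq/2\le o$. His total is at most $(1-c)o$.

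Overall his payoff is at most $-(1-c)v+c(1-c)o=-(1-c)(v-co)$.
\end{proof}

\subsection{Winning Almost the Whole Pot}

\begin{proof}[Proof of Theorem~\ref{thm:reverse}(c)]
\textbf{Parameters.} Let $\mu=\max(\ell,2)$ under the full-raise rule, and $\mu=\ell$ otherwise. Then $\mu>1$. Choose $h>\ell$ with $h(1-1/\mu)>2$. Choose $c_2\in(0,1/2]$ so small that
\[
(1-c_2)(1-c_2h)\ge1-\varepsilon,
\]
and put $H=2h/c_2$ and $d=16h$. For a large number $x$, define
\[
y=x+d,\qquad m=\mu x-H,\qquad c_1=\frac hm.
\]
Take $x$ large enough that $x>\max(\ell H,d)$, that $m\ge x+2d$, and that
\begin{equation}\label{eq:two}
(1-c_1)(h-c_1y)=h\Bigl(1-\frac hm\Bigr)\Bigl(1-\frac ym\Bigr)\ge2.
\end{equation}
This is possible because the middle expression tends to $h(1-1/\mu)$. Then $c_1\le1/2$. Let $S$ be any finite stack with
\[
S\ge\max\bigl(m,\;4y/c_1^2,\;4h/c_2^2\bigr).
\]

\medskip\noindent\textbf{The last round.}
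Let $\tau_i=x+(i-1)d$ for $i=0,1,2,3$, so that $0<\tau_i\le S$. In the one-round deal $D_0$, three fair coins are tossed publicly. If $i$ of them show heads, then $\sigma=(-1)^{i+1}\tau_i/S$.

Suppose play starts from a stake $q<S$. If the coins favor the first player, she goes all in and wins at least $\min(q,\tau_i)$. If they do not, she goes all in when $\tau_i\le q$ and gives up otherwise, losing at most $\min(q,\tau_i)$. Acting first, Alice therefore guarantees $g(q)$ and Bob guarantees $-g(q)$, where
\[
g(q)=\frac18\Bigl(-\min(q,\tau_0)+3\min(q,\tau_1)-3\min(q,\tau_2)+\min(q,\tau_3)\Bigr).
\]
Substitution gives
\[
g(x)=\frac d8=2h,\qquad g(y)=-2h,\qquad g(q)=0\quad\text{for }q\ge x+2d.
\]

\medskip\noindent\textbf{The middle round.}
Let $D_1=D_0^{c_1}$, and start from any stake $p\in[h,H]$. Alice opens to $o=x$ when she is first, and Bob opens to $o=y$ when he is first. Both openings are legal because $x>\ell H$.

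Every raise goes to at least $m$. Indeed, an all-in raise goes to $S\ge m$. Any other raise goes to at least $\ell x$, and under the full-raise rule also to at least $2x-p\ge2x-H$.

We apply Lemma~\ref{lem:guard} with $v=h$ and $\Gamma=0$. The first player guarantees $2h$ in $D_0$ from stake $o$, and each raise $q$ satisfies $g(q)=0$ and $c_1q\ge h$. By \eqref{eq:two}, either player acting first in $D_1$ guarantees $2$ from every stake in $[h,H]$. Her strategy does not depend on the starting stake.

\medskip\noindent\textbf{The first round.}
Let $D_2=D_1^{c_2}$. Apply Lemma~\ref{lem:guard} with $p=v=1$, $o=h$ and $\Gamma=2$. Here $T=H$ and $2(1-c_2)\ge1$, so the hypotheses hold. Either player acting first in $D_2$ guarantees
\[
(1-c_2)(1-c_2h)\ge1-\varepsilon.
\]
The strategies used make at most two bets or raises per round and $S$ is finite, so they are bounded. Finally, exchanging roles on a fair public coin makes the deal symmetric and preserves the guarantee.
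\end{proof}

\section{Two-Sided LCP: Complete Proof}\label{app:lcp}

Alice acts first. We index hands from the top: hand $z$ is beaten by a fraction $z$ of all hands. A player's \emph{share} is half of the sum of her net payoff and her ante. Folding gives share $0$, and an uncontested pot gives share $1$. A showdown at stake $K$ gives $K-(K-1)/2$ to the winner and $-(K-1)/2$ to the loser. The two shares sum to $1$.

\subsection{Notation}

Let $w(K)=2K/(1+K)$. Define nonincreasing functions $\zeta$ and $\kappa$ on $(0,u)$ by
\[
\begin{array}{c|ccc}
 & 0<K<1 & 1\le K<\ell & \ell\le K<u\\ \hline
\zeta(K) & 1 & (1-r)/2 & 2/(1+K)^2\\
\kappa(K) & 1-r & 1-r & 2/(1+K)^2
\end{array}
\]
We have $1-r=2/(1+\ell)$ and $t=2/(1+u)$. The function $\zeta$ is obtained from $w'$ by averaging over $(0,1)$ and over $(1,\ell)$. The function $\kappa$ is obtained by averaging over $(0,\ell)$. Using $\int_\ell^u(w')^2=((1-r)^3-t^3)/6$, we find
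\[
Z:=\int_0^u\zeta^2=\frac{7-r^3-t^3}{6},\qquad
E:=\int_0^u\kappa^2=\int_0^u\kappa\zeta=1+\frac\Delta6.
\]
Thus $Z-E=r(1+r)/2$. Also $Z>1$, since $r,t>0$ and $r+t\le1$. Define
\[
(\alpha,\gamma)=\begin{cases}(0,\,1/E)&\text{if }E\ge1,\\[1mm]
\Bigl(\dfrac{1-E}{Z-E},\,\dfrac{Z-1}{Z-E}\Bigr)&\text{if }E<1,\end{cases}
\]
and put $N=\alpha\zeta+\gamma\kappa$, $\lambda=\alpha+\gamma\le1$, and $\beta=1-\alpha-\gamma E$. In both cases,
\begin{equation}\label{eq:ids}
\int_0^uN\zeta=\alpha Z+\gamma E=1,\qquad \beta=\alpha(Z-1)\ge0,\qquad(1-\lambda)(1-\gamma E)=0.
\end{equation}

For a nonincreasing $F:(0,u)\to[0,1]$, let $K_F(z)$ be the length of $\{K:F(K)>z\}$, and set
\[
\Phi_F(z)=\int_0^u(F(K)-z)_+\,dK=\int_z^1K_F(z')\,dz'.
\]
Then $\int_0^1\Phi_F=\frac12\int_0^uF^2$. We call $K_N(z)$ the \emph{target} of hand $z$. Targets lie in $\{0,1\}\cup[\ell,u]$, and stronger hands have weakly larger targets. The hands with target above $K$ have mass $N(K)$.

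\subsection{Two Bounds}

We use the standard bluffing ratio and calling frequency (see \cite{chen,spears}).

\textbf{Balanced betting.} Suppose value hands of mass $v$ bet to $K$, together with bluffs of mass $v(w(K)-1)$. If an opposing hand beats value hands of mass $v'$, its share from calling is at most
\[
K\bigl(v'+v(w(K)-1)\bigr)-v\,w(K)\frac{K-1}2=Kv'.
\]
Folding gives $0\le Kv'$. The same bound holds for a showdown after two checks, with $K=1$. For a continuum of sizes, the bluffs draw their size from the value hands' size measure weighted by $w-1$, and the bound integrates over sizes.

\textbf{Defending with mass $m$.} Suppose a range of mass $m+m'$, with $m'\ge0$, calls a bet to $K$ with its best hands of mass $2m/(1+K)$. An opposing hand that is beaten by mass $M$ of the range gets the share
\[
m'+\bigl(m\,w(K)-KM\bigr)_+
\]
from this bet. Checking behind gives $m'+m-M$, which is at most the same expression with $K=1$.

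For $K\in\{1\}\cup[\ell,u]$ we have $w(K)=\int_0^K\zeta$, so the share is at most $m'+\Phi_{m\zeta}(M)$. For $K\in[\ell,u]$ we also have $w(K)=\int_0^K\kappa$, so it is at most $m'+\Phi_{m\kappa}(M)$.

\subsection{Optimal Strategies}

\begin{proof}[Proof of Theorem~\ref{thm:lcp}]
\textbf{Bob's strategy.} Facing a bet, Bob defends with mass $\lambda$. After a check, he checks hands with target $1$, bets hands with larger targets to their targets, and uses the hands with target $0$ as balancing bluffs. This uses exactly all his hands, since
\[
\int_0^1w(K_N(z))\,dz=\int_0^uNw'=\int_0^uN\zeta=1.
\]

If Alice checks hand $z$, the balanced betting bound limits her share to $\int_z^1K_N=\Phi_N(z)$. If she bets, she gets at most $1-\lambda+\Phi_{\lambda\kappa}(z)$. The function $\lambda\kappa$ is obtained from $N$ by averaging over $(0,\ell)$, so $\Phi_{\lambda\kappa}\le\Phi_N$ by Jensen's inequality. Her overall share is therefore at most
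\[
A=1-\lambda+\frac12\int_0^uN^2.
\]

\medskip\noindent\textbf{Alice's strategy.}
Because $N=\alpha\zeta+\gamma\kappa$, Alice can divide her hands with positive target into two parts, by a randomization depending only on the target. In the first part, the mass with target above $K$ is $\alpha\zeta(K)$. In the second it is $\gamma\kappa(K)$.

She checks the first part, which has mass $\alpha$. All targets in the second part lie in $[\ell,u]$. She bets these hands to their targets, with balancing bluffs taken from the hands with target $0$. The whole betting range has mass $\int_0^u\gamma\kappa w'=\gamma E$. This leaves hands of mass $\beta\ge0$ with target $0$, and she checks them too. After checking, she defends with mass $\alpha$.

Consider Bob's hand $z$. Against her bets, his share is at most the integral of the target over the hands of the second part that he beats. Against her check, it is at most $\beta+\Phi_{\alpha\zeta}(M)$, where $M$ is the mass of checking hands that beat him. Targets are monotone in hand strength, so $\Phi_{\alpha\zeta}(M)$ is the integral of the target over the checking hands that he beats. The two bounds add up to $\beta+\Phi_N(z)$. His overall share is therefore at most
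\[
B=\beta+\frac12\int_0^uN^2.
\]

\medskip\noindent\textbf{The value.}
By \eqref{eq:ids}, $\int_0^uN^2=\alpha+\gamma\lambda E$, and so
\[
A+B=1+(1-\lambda)(1-\gamma E)=1.
\]
Both strategies are thus optimal. Alice's net value is $2A-1=A-B=1-\lambda-\beta$. For $E\ge1$, this is $1-1/E=\Delta/(6+\Delta)$. For $E<1$, it is
\[
-\frac{(1-E)(Z-1)}{Z-E}=\frac{\Delta\,(1-r^3-t^3)}{18\,r(1+r)}.\qedhere
\]
\end{proof}

\end{document}
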